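# From Instance to Universal Subspace-preserving Recovery by Basis Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a dictionary whose atoms are divided into classes, each spanning a subspace, and a signal that is a sum of vectors from a few of these subspaces. Robinson, Vidal and You distinguish *instance* recovery of one such signal from *universal* recovery of all signals from the same subspaces. For deterministic incoherent dictionaries, the known guarantees for the two tasks differ quadratically, and the stronger ones assume random signs. We prove that for Basis Pursuit (BP), typical instance recovery implies universal recovery. For every real dictionary, if BP recovers all but a fraction $\eta$ of the signed supports of size $2s-1$, then it recovers *every* signal on all but a fraction $2\eta$ of the supports of size $s$. The factor two in sparsity is optimal. For classes of linearly dependent atoms, the optimal factor is the number of dual points of a class. A convex version of the comparison gives a universal recovery condition in terms of inradii and coherences, with no dependence on the number of dual points. As consequences, we remove the random sign assumption from the classical guarantees for BP and Lasso prediction with incoherent dictionaries, and show that robust principal component analysis corrects adversarial errors on a random set of entries of any density below $1/2$. We also show that every $D\times N$ dictionary with coherence $O(D^{-1/2})$ and $D\ge\log^4N$ achieves universal recovery on most supports of size of order $D/\log(eN/D)$.

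## 1. Introduction

Basis Pursuit represents a signal $b\in\mathbb R^D$ in a dictionary $A\in\mathbb R^{D\times N}$ by an element of
$$
\mathrm{BP}(A,b):=\operatorname*{Arg\,min}_c\ \|c\|_1\quad\text{s.t.}\quad Ac=b .
$$
In learning tasks the columns of $A$, called atoms, are labeled examples. The atoms of one class span a low-dimensional subspace and may be highly correlated or linearly dependent. One then asks that the solution use only the classes that generated $b$. Such solutions are called *subspace-preserving*, and they underlie sparse methods for classification [11, 23].

Robinson, Vidal and You [21] separate the *instance* problem, which concerns one signal, from the *universal* problem, which concerns all signals in a subspace. They characterize each by a tight dual condition (the T-IDC and the T-UDC). They also give sufficient conditions, including the Universal Dual Condition (UDC) and the Geometric Universal Subspace Condition (G-USC), that apply to both BP and Orthogonal Matching Pursuit (OMP). Instance recovery needs one dual certificate, whereas universal recovery needs one for each of exponentially many dual points. This paper asks how much harder the second task is.

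The dictionary of $D$ spikes and $D$ complex sinusoids illustrates the question. Mutual coherence guarantees recovery of every signal with fewer than about $\sqrt D/2$ nonzero entries, and Dirac combs show that this order is optimal for the worst support. Candès and Romberg [6] reach order $D/\log D$ when the support is random and the coefficients also have independent random phases. Their theorem does not exhibit any support of that size on which all signals are recovered.

### 1.1. Motivation

Random signs are a standard assumption in the average-case theory of deterministic dictionaries [1, 2, 5, 6, 22]. The assumption is hard to justify in applications, where coefficients may be nonnegative, dependent on one another, or chosen by an adversary who knows the support. A union bound over the $2^s$ sign patterns brings the sparsity back to order $\sqrt D$. The certificates used in those works do fail for some signs at that level (see Section 5.3). It is therefore natural to ask whether BP itself needs the random signs.

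### 1.2. Problems studied

Let the $N$ atoms have unit $\ell_2$ norm and be partitioned into classes $\mathcal A_1,\dots,\mathcal A_L$. Write $A_l$ for the matrix of class $l$, $c_l$ for the corresponding part of $c$, and $\mathcal S_l:=\operatorname{span}(\mathcal A_l)$. Nothing is assumed about the position of the subspaces or of the atoms within them.

**Definition 1.1 (instance and universal recovery).** Let $b_l\in\mathcal S_l$ for each $l$. We say that BP *recovers* $(b_1,\dots,b_L)$ if every $c\in\mathrm{BP}(A,\sum_l b_l)$ satisfies $A_lc_l=b_l$ for all $l$. A set $I\subseteq\{1,\dots,L\}$ is *universal* if BP recovers every tuple with $b_l=0$ for $l\notin I$.

When BP recovers a tuple, minimality forces $c_l=0$ wherever $b_l=0$, so the solution is subspace-preserving. With one active class, these are the notions of [21]. When every class is a single atom, they are the usual notions of sparse signal recovery.

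Given $p=(p_1,\dots,p_L)$, we write $I\sim p$ if each $l$ belongs to $I$ independently with probability $p_l$. A scalar $p$ means that all $p_l$ are equal.

**Problem 1.2 (comparison problem).** If BP recovers a random signal with high probability, is a random set of classes universal with high probability?

**Problem 1.3 (geometric problem).** Which geometric properties of the classes ensure that a random set of classes is universal?

### 1.3. Paper contributions

- **A tight comparison.** We solve Problem 1.2 by an inequality between the two probabilities that holds for every dictionary, and we show that its loss in density is optimal.
- **A geometric condition.** We address Problem 1.3 by the Geometric Mean-Square Condition (G-MSC). It involves the same ratio of coherence to inradius as the G-USC, but the contributions of the active classes add in squares. It also gives stability to noise in the signal.
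- **Connections to sparse signal recovery.** We obtain guarantees without any assumption on signs for real and complex incoherent dictionaries, for the Lasso, and for robust principal component analysis (PCA).

Several earlier results are close to ours. Donoho [9] studied the two tasks for random projections, under the names weak and sectional neighborliness. Kaba et al. [16] studied the family of universal supports of a given dictionary and noted the immediate direction of the comparison. Candès et al. [4] passed from random signs to one sign pattern *fixed before the support is drawn*, at the cost of halving the density. We show that the same cost covers all sign patterns simultaneously. Recently, Chen et al. [7] proved universal recovery on random supports of linear size when the dictionary is a random fixed fraction of the rows of a unitary matrix with bounded entries. Our results need no randomness in the dictionary. The tools that we borrow are credited where they are used.

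### 1.4. Major results

For classes that are single atoms, let $F_{\rm univ}(s)$ be the fraction of supports of size $s$ that are not universal. Let $F_{\rm inst}(s)$ be the probability that BP fails on a signal with a uniformly random support of size $s$ and independent uniform signs. The magnitudes of the entries do not affect this probability.

For general classes, let $P_l$ be the orthogonal projector onto $\mathcal S_l$, and let $r_l$ be the inradius of $\operatorname{conv}(\pm\mathcal A_l)$ within $\mathcal S_l$. Define
$$
\rho:=\max_{m}\max_{a\in\mathcal A_m}\max_{l\ne m}\frac{\|P_la\|_2}{r_l},
\qquad
\nu:=\max_m\max_{a\in\mathcal A_m}\sum_{l\ne m}p_l\,\frac{\|P_la\|_2^2}{r_l^2}.
\tag{1.1}
$$
The following theorem collects Corollary 5.1, Theorem 4.2 and Corollary 5.6. The version of part (i) for general classes is Theorem 3.1.

**Theorem 1.4.** *The following hold.*

*(i) (Arbitrary dictionaries) For every real dictionary and every $s\ge 1$ with $2s-1\le N$,*
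$$
F_{\rm inst}(s)\ \le\ F_{\rm univ}(s)\ \le\ 2F_{\rm inst}(2s-1).
$$

*(ii) (Unions of subspaces) If all $p_l\le1/6$ and $0<\eta<1$, then $I\sim p$ is universal with probability at least $1-\eta$ provided that*
$$
240\,\nu+10\,\rho\le \frac1{\log(2N/\eta)}.
\tag{G-MSC}
$$

*(iii) (Robust PCA) Fix $p<1/2$ and an incoherent low-rank matrix as in Section 5.4. With probability tending to one over a set of entries $T\sim p$, principal component pursuit corrects every error matrix supported on $T$.*

The G-USC for each class against all the others says exactly that $\rho<1$. A worst-case argument allows order $1/\rho$ active classes (see Section 4.2). If $k=\sum_lp_l$ is the expected number of active classes, then $\nu\le k\rho^2$. Hence, once $\rho\log N$ is small, the G-MSC allows $k$ of order $1/(\rho^2\log N)$.

### 1.5. Paper outline

Section 2 recalls the geometry of the classes and the tight conditions for BP. Section 3 proves the comparison, and Section 4 derives the G-MSC. Section 5 treats sparse signals and sparse errors, and Section 6 concludes. Two proofs are deferred to the appendix.

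## 2. Background Material

### 2.1. Geometric characterization of the classes

We use the notions of [21]. Let $\mathcal K_l:=\operatorname{conv}(\pm\mathcal A_l)$, and let
$$
\mathcal K_l^o:=\{w\in\mathcal S_l:\|A_l^\top w\|_\infty\le1\}
$$
be its polar. By linear programming duality, the norm on $\mathcal S_l$ with unit ball $\mathcal K_l$ is
$$
\|x\|_{(l)}:=\min\{\|c_l\|_1:A_lc_l=x\}=\max_{w\in\mathcal K_l^o}\langle w,x\rangle .
$$
For $x\in\mathcal S_l$, $w\in\mathcal K_l^o$ and $v\in\mathbb R^D$, the definitions give
$$
\|x\|_{(l)}\le\|x\|_2/r_l,\qquad \|w\|_2\le1/r_l,\qquad |\langle v,x\rangle|\le\|A_l^\top v\|_\infty\|x\|_{(l)}.
\tag{2.1}
$$

The *dual points* $\mathcal D(A_l)$ are the vertices of $\mathcal K_l^o$. They correspond to the facets of $\mathcal K_l$. For $b\in\mathcal S_l$, let $\mathcal D(A_l,b)$ be the face of $\mathcal K_l^o$ on which $\langle\cdot,b\rangle$ is maximal, so that $\mathcal D(A_l,0)=\mathcal K_l^o$. We have $\mathcal D(A_l,b)=\{w\}$ exactly when $b$ lies in the interior of the cone over the facet corresponding to $w$. A class with one atom $a$ has the two dual points $\pm a$.

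### 2.2. Tight conditions for BP

We use the tight conditions in their null space form. Define
$$
\mathcal N:=\Big\{h=(h_1,\dots,h_L)\ne0:\ h_l\in\mathcal S_l,\ \sum_lh_l=0\Big\}.
$$
The next lemma is standard (compare [11, 12, 21]) and is proved in the appendix.

**Lemma 2.1.** *(i) Let $g_l(x):=\max\{\langle w,x\rangle:w\in\mathcal D(A_l,b_l)\}$. BP recovers $(b_1,\dots,b_L)$ if and only if $\sum_lg_l(h_l)>0$ for all $h\in\mathcal N$.*

*(ii) A set $I$ is universal if and only if $\sum_{l\in I}\|h_l\|_{(l)}<\sum_{l\notin I}\|h_l\|_{(l)}$ for all $h\in\mathcal N$.*

## 3. Comparison of Instance and Universal Recovery

In Section 3.1 we bound the probability of universal recovery from below by that of instance recovery. In Section 3.2 we show that the densities in this bound cannot be increased.

### 3.1. A comparison for every dictionary

**Theorem 3.1 (instance recovery implies universal recovery).** *Let $b_l\in\mathcal S_l$, $1\le l\le L$, be independent random vectors, which may vanish with positive probability. Suppose that*
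$$
\mathbb P\big(\mathcal D(A_l,b_l)=\{w\}\big)\ge p_l\quad\text{for all } l \text{ and all } w\in\mathcal D(A_l).
\tag{3.1}
$$
*If $I\sim p$, then*
$$
\mathbb P(I\text{ is universal})\ \ge\ \mathbb P\big(\text{BP recovers }(b_1,\dots,b_L)\big).
$$

To interpret (3.1), activate class $l$ with probability $\alpha$ and, if it is active, place $b_l$ in the relative interior of a uniformly chosen facet of $\mathcal K_l$. Then $p_l=\alpha/|\mathcal D(A_l)|$, which is $\alpha/2$ for a single atom. The density is thus divided by the number of dual points of *one* class, and nothing is lost in probability. A union bound would instead multiply the failure probability by $\prod_{l\in I}|\mathcal D(A_l)|$.

The proof rests on the following form of McDiarmid's coupling argument from percolation theory [19]. For uniform signs, the inequality that it gives also follows from Pajor's version of the Sauer–Shelah lemma [20].

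**Lemma 3.2.** *Let $V$ be a set, $t:V\to\mathbb R$, and $x_1,\dots,x_L:V\to[0,\infty)$. Let $X_1,\dots,X_L$ be independent random functions from $V$ to $[0,\infty)$, each drawn from a finite family. Suppose that $\mathbb P(X_l(h)\ge x_l(h))\ge p_l$ for each $l$ and each fixed $h\in V$. If $I\sim p$, then*
$$
\mathbb P\Big(\exists h:\sum_{l\in I}x_l(h)\ge t(h)\Big)\le\mathbb P\Big(\exists h:\sum_{l}X_l(h)\ge t(h)\Big).
$$

*Proof.* Take $I$ independent of the $X_l$. For $0\le j\le L$, let $E_j$ be the event that some $h$ satisfies
$$
\sum_{l\le j}X_l(h)+\sum_{l>j,\ l\in I}x_l(h)\ge t(h).
$$
It suffices to show that $\mathbb P(E_{j-1})\le\mathbb P(E_j)$. Condition on $X_1,\dots,X_{j-1}$ and on $I\cap\{j+1,\dots,L\}$. This fixes the sum $Y(h)$ of the terms with $l\ne j$. There are three cases.

First, if $Y(h)\ge t(h)$ for some $h$, then $E_j$ has conditional probability one, because $X_j\ge0$.

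Second, if $Y(h)+x_j(h)<t(h)$ for all $h$, then $E_{j-1}$ has conditional probability zero.

Otherwise, $E_{j-1}$ occurs exactly when $j\in I$, which has probability $p_j$. Fix one $h^*$ with $Y(h^*)+x_j(h^*)\ge t(h^*)$. The event $E_j$ occurs whenever $X_j(h^*)\ge x_j(h^*)$, which has probability at least $p_j$. ∎

*Proof of Theorem 3.1.* With $g_l$ as in Lemma 2.1, apply Lemma 3.2 to $V=\mathcal N$ and
$$
t(h)=\sum_l\|h_l\|_{(l)},\qquad x_l(h)=2\|h_l\|_{(l)},\qquad X_l(h)=\|h_l\|_{(l)}-g_l(h_l).
$$
The function $X_l$ is nonnegative because $\mathcal D(A_l,b_l)\subseteq\mathcal K_l^o$. It is drawn from a finite family because $\mathcal K_l^o$ has finitely many faces.

For fixed $h$, some vertex $w$ of the symmetric polytope $\mathcal K_l^o$ satisfies $\langle w,h_l\rangle=-\|h_l\|_{(l)}$. If $\mathcal D(A_l,b_l)=\{w\}$, then $X_l(h)=x_l(h)$. By (3.1), this has probability at least $p_l$.

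By Lemma 2.1, the event on the left in Lemma 3.2 is that $I$ is not universal, and the event on the right is that BP does not recover $(b_1,\dots,b_L)$. ∎

### 3.2. Tightness

The next result shows that, whatever the shape of the classes, the densities $p_l$ cannot be multiplied by any constant larger than one.

**Proposition 3.3.** *Let $\mathcal A_*$ be a finite set of unit vectors with $q$ dual points. Let $0<p\le1/q$, $p<p'\le1$ and $\eta>0$. There are a dictionary whose classes are isometric copies of $\mathcal A_*$, and independent vectors $b_l$ satisfying (3.1) with $p_l\in\{0,p\}$, such that:*

*(i) BP recovers $(b_1,\dots,b_L)$ with probability at least $1-\eta$;*

*(ii) a random set with inclusion probabilities $(p'/p)\,p_l$ is universal with probability at most $\eta$.*

*Proof.* Choose a unit vector $e\in\operatorname{span}(\mathcal A_*)$ for which $\mathcal D(A_*,e)$ is a single point $w$. For $m\ge2$, take $2m$ isometric copies of $\mathcal A_*$, and let $e_l,w_l$ be the copies of $e,w$. Place them so that the $e_l$ form a regular simplex centered at the origin, while the spaces $\mathcal S_l\cap e_l^\perp$ are orthogonal to each other and to the simplex. Then $\mathcal N$ consists of the nonzero multiples of $(e_1,\dots,e_{2m})$.

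For $l\le m$, let $b_l$ lie in the relative interior of each facet with probability $p$, and be zero otherwise. For $l>m$, let $b_l=0$ and $p_l=0$. By Lemma 2.1(i), BP fails exactly when $\mathcal D(A_l,b_l)=\{w_l\}$ for all $l\le m$, or $\mathcal D(A_l,b_l)=\{-w_l\}$ for all $l\le m$. This has probability $2p^m$. By Lemma 2.1(ii), the random set in (ii) fails to be universal exactly when it equals $\{1,\dots,m\}$. This has probability $(p')^m$.

Now take $M=\lceil(pp')^{-m/2}\rceil$ independent copies of this construction in mutually orthogonal spaces. Instance recovery fails with probability at most $2Mp^m$. The random set is universal with probability $(1-(p')^m)^M\le\exp(-(p'/p)^{m/2})$. Both bounds tend to zero as $m\to\infty$. ∎

## 4. Universal Recovery Conditions

The number of dual points can be exponential in $\dim\mathcal S_l$. In this section we avoid that factor by using certificates that hold with a margin. Section 4.1 gives a convex version of the comparison, Section 4.2 derives the G-MSC, and Section 4.3 treats noise.

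### 4.1. A comparison for convex functions

Let $E_1,\dots,E_L$ be Euclidean spaces. Let $y_l$ be an orthogonally invariant, almost surely nonzero random vector in $E_l$, and suppose that $R_l:=\mathbb E|\langle y_l,e\rangle|$ is finite, where $e$ is any unit vector. Let $W_l\subseteq E_l$ be a symmetric compact convex set contained in the ball of radius $R_l$. For $p_l\le1/2$, let $\xi_l$ equal $y_l$ with probability $2p_l$ and zero otherwise, with all choices independent.

**Lemma 4.1.** *Let $\Phi:\prod_lE_l\to[0,\infty)$ be convex, and let $I\sim p$. Then*
$$
\mathbb E\ \max_{x_l\in W_l,\ l\in I}\ \ \min_{x_l\in\frac{p_l}{1-p_l}W_l,\ l\notin I}\Phi(x)\ \le\ \mathbb E\,\Phi(\xi).
\tag{4.1}
$$

In words, an adversary chooses the coordinates in $I$ and we reply with small values on the other coordinates. On average the result is no worse than independent noise. The lemma is a relative of the contraction principles of Ledoux and Talagrand [17] and Maurer [18], and is likewise proved one coordinate at a time.

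*Proof.* Take $I$ independent of $\xi$, and put $\Phi_0=\Phi$. Obtain $\Phi_j(x_{j+1},\dots,x_L)$ from $\Phi_{j-1}$ by maximizing over $x_j\in W_j$ if $j\in I$, and by minimizing over $x_j\in\frac{p_j}{1-p_j}W_j$ otherwise. Both operations preserve convexity and finiteness, and $\Phi_j$ depends only on $I\cap\{1,\dots,j\}$. Since $\max\min\le\min\max$, the number $\Phi_L$ is at least the max–min in (4.1). It therefore suffices to prove that
$$
\mathbb E\,\Phi_j(\xi_{j+1},\dots,\xi_L)\le\mathbb E\,\Phi_{j-1}(\xi_j,\dots,\xi_L).
\tag{4.2}
$$

Condition on $I\cap\{1,\dots,j-1\}$ and on $\xi_{j+1},\dots,\xi_L$. Let $\varphi=\Phi_{j-1}(\cdot,\xi_{j+1},\dots,\xi_L)$, and let $w$ maximize $\varphi$ on $W_j$. Define
$$
\beta:=\tfrac12\,\mathbf 1_{\{\xi_j\ne0\}}\Big(1+\frac{\|w\|_2}{R_j}\operatorname{sgn}\langle\xi_j,w\rangle\Big)\in[0,1].
$$
Orthogonal invariance gives $\mathbb E[y_j\operatorname{sgn}\langle y_j,e\rangle]=R_je$ for unit $e$. Hence $\mathbb E\beta=p_j$, $\mathbb E[\beta\xi_j]=p_jw$ and $\mathbb E[(1-\beta)\xi_j]=-p_jw$. Jensen's inequality, applied with the weights $\beta$ and $1-\beta$, yields
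$$
p_j\,\varphi(w)+(1-p_j)\,\varphi\Big(-\frac{p_j}{1-p_j}w\Big)\le\mathbb E\,\varphi(\xi_j).
$$
The left-hand side is at least the conditional expectation of $\Phi_j(\xi_{j+1},\dots,\xi_L)$. This proves (4.2). ∎

### 4.2. A geometric sufficient condition

Recall $\rho$ and $\nu$ from (1.1), and set
$$
\kappa_I:=\frac32\Big(\sum_{l\in I}r_l^{-2}+\sum_{l}p_lr_l^{-2}\Big)^{1/2}.
$$

**Theorem 4.2 (Geometric Mean-Square Condition (G-MSC)).** *Let all $p_l\le1/6$, let $0<\eta<1$, and suppose that the G-MSC holds. With probability at least $1-\eta$, the set $I\sim p$ satisfies*
$$
\sum_{l\in I}\|h_l\|_{(l)}\le\frac12\sum_{l\notin I}\|h_l\|_{(l)}+\kappa_I\Big\|\sum_lh_l\Big\|_2\quad\text{for all }h_1\in\mathcal S_1,\dots,h_L\in\mathcal S_L .
\tag{4.3}
$$
*Every set that satisfies (4.3) is universal.*

*Proof.* The last claim follows from Lemma 2.1(ii). For $x\in\prod_l\mathcal S_l$, define the interference between classes by
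$$
\tau(x):=\max_m\max_{a\in\mathcal A_m}\Big|\Big\langle a,\sum_{l\ne m}x_l\Big\rangle\Big| .
$$
Let $\theta:=10\log(2N/\eta)$. The G-MSC gives $\theta\rho\le1$ and $24\theta\nu\le1$. We apply Lemma 4.1 with $E_l=\mathcal S_l$, $W_l=\mathcal K_l^o$ and $\Phi=e^{\theta\tau}$. We take $y_l$ to be a standard Gaussian vector of $\mathcal S_l$ multiplied by $\sqrt{\pi/2}/r_l$. Then $R_l=1/r_l$, and (2.1) shows that $W_l$ is admissible.

First, we bound $\mathbb E\Phi(\xi)$. For $a\in\mathcal A_m$ and $l\ne m$, the number $u=\theta^2\|P_la\|_2^2/r_l^2$ lies in $[0,1]$. Since $e^{\pi u/4}-1\le1.2u$ on this interval,
$$
\mathbb E\,e^{\pm\theta\langle a,\xi_l\rangle}=1+2p_l(e^{\pi u/4}-1)\le e^{2.4p_lu}.
$$
Multiplying over $l\neq m$ and summing over atoms and signs gives
$$
\mathbb E\Phi(\xi)\le2Ne^{2.4\theta^2\nu}\le2Ne^{\theta/10}.
$$
By Lemma 4.1 and Markov's inequality, the max–min of $\tau$ exceeds $1/5$ with probability at most $2Ne^{-\theta/10}=\eta$. Fix a set $I$ for which it is at most $1/5$.

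Next, let $h_l\in\mathcal S_l$ be arbitrary. For $l\in I$, choose $x_l\in\mathcal K_l^o$ with $\langle x_l,h_l\rangle=\|h_l\|_{(l)}$. By the choice of $I$, there are $x_l\in\frac{p_l}{1-p_l}\mathcal K_l^o\subseteq\frac15\mathcal K_l^o$, $l\notin I$, such that $\tau(x)\le1/5$. Put $v=\sum_lx_l$. By (2.1),
$$
|\langle v-x_l,z\rangle|\le\tfrac15\|z\|_{(l)}\quad\text{for all }l\text{ and all }z\in\mathcal S_l.
\tag{4.4}
$$
Thus $\langle v,h_l\rangle\ge\frac45\|h_l\|_{(l)}$ for $l\in I$, and $\langle v,h_l\rangle\ge-\frac25\|h_l\|_{(l)}$ for $l\notin I$. Summing over $l$ proves (4.3) with $\frac54\|v\|_2$ in place of $\kappa_I$.

Finally, (4.4) with $z=x_l$, together with (2.1) and $p_l/(1-p_l)\le\frac65p_l$, gives
$$
\|v\|_2^2=\sum_l\langle v,x_l\rangle\le\frac65\sum_l\frac{\|x_l\|_2}{r_l}\le\frac65\Big(\sum_{l\in I}r_l^{-2}+\frac65\sum_lp_lr_l^{-2}\Big).
$$
Hence $\frac54\|v\|_2\le\kappa_I$. ∎

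Choosing $x_l=0$ for $l\notin I$ gives only $\tau(x)\le|I|\rho$, and so shows that every $I$ with $|I|<1/(2\rho)$ is universal. The worst-case conditions of [11] are likewise linear in the number of active classes. The gain in Theorem 4.2 comes from the small corrections on the inactive classes, which may depend on the signal.

### 4.3. Noisy signals

The same event ensures that the Lasso is approximately subspace-preserving.

**Corollary 4.3.** *Let $I$ satisfy (4.3). Let $b\in\sum_{l\in I}\mathcal S_l$, $\lambda>0$ and $\|A^\top z\|_\infty\le\lambda/4$. Then every minimizer $\hat c$ of $\frac12\|b+z-Ac\|_2^2+\lambda\|c\|_1$ satisfies*
$$
\|A\hat c-b\|_2\le\tfrac52\lambda\kappa_I\qquad\text{and}\qquad\sum_{l\notin I}\|\hat c_l\|_1\le\tfrac{25}4\lambda\kappa_I^2 .
$$

*Proof.* Write $b=\sum_lb_l$ with $b_l\in\mathcal S_l$ and $b_l=0$ for $l\notin I$, and put $h_l=A_l\hat c_l-b_l$. Let $\alpha$ and $\beta$ be the sums of $\|h_l\|_{(l)}$ over $I$ and over its complement, and let $t=\|\sum_lh_l\|_2$. Optimality gives $\|\hat c_l\|_1=\|A_l\hat c_l\|_{(l)}$, so $\beta=\sum_{l\notin I}\|\hat c_l\|_1$.

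Compare $\hat c$ with the vector formed from minimal representations of the $b_l$. Using (2.1) and then (4.3), we get
$$
\tfrac12t^2\le\Big\langle z,\sum_lh_l\Big\rangle+\lambda(\alpha-\beta)\le\lambda\big(\tfrac54\alpha-\tfrac34\beta\big)\le\lambda\big(\tfrac54\kappa_It-\tfrac18\beta\big).
$$
Dropping $\beta$ gives the first bound. Maximizing $\frac54\lambda\kappa_It-\frac12t^2$ over $t$ gives the second. ∎

## 5. Sparse Signal Recovery

We now let every class be a single atom and write $T$ for a support. Complex dictionaries are allowed where stated. In both the real and complex cases, $T$ is universal if and only if $\|h_T\|_1<\|h_{T^c}\|_1$ for all nonzero $h\in\operatorname{null}(A)$ [12, Theorem 4.4].

### 5.1. Conditions for arbitrary dictionaries

**Corollary 5.1.** *Let $A$ be a real dictionary.*

*(i) For $p\le1/2$, the probability that $T\sim p$ is universal is at least the probability that BP recovers a signal with support $T'\sim2p$ and independent uniform signs.*

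*(ii) If $1\le 2s-1\le N$, then $F_{\rm inst}(s)\le F_{\rm univ}(s)\le2F_{\rm inst}(2s-1)$.*

*Proof.* Part (i) is Theorem 3.1, and the first inequality in (ii) is immediate. For the second, fix a set $U$ of size $2s-1$ and apply Theorem 3.1 with $p_l=1/2$ on $U$ and $p_l=0$ elsewhere. Averaging over $U$ shows that a uniformly random subset $T$ of a random $U$ fails to be universal with probability at most $F_{\rm inst}(2s-1)$.

We have $|T|\ge s$ with probability $1/2$. Given this event, a random $s$-element subset of $T$ is uniformly distributed. Subsets of universal sets are universal, so $T$ fails with probability at least $\frac12F_{\rm univ}(s)$. ∎

The factor two in sparsity is optimal in (ii) as well. Let the atoms be the $2s$ vertices of a regular simplex, so that the null space is spanned by $(1,\dots,1)$. Then $F_{\rm univ}(s)=1$. However, BP fails only on signals with at least $s$ entries of the same sign, so $F_{\rm inst}(\lfloor(2-\varepsilon)s\rfloor)\to0$ as $s\to\infty$ for each $\varepsilon\in(0,1)$.

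Corollary 5.1 also gives an efficient statistical test. If BP recovers $n$ independent random signals of sparsity $2s-1$, then $F_{\rm univ}(s)\le2\log(1/\eta)/n$ with confidence $1-\eta$. The test needs only linear programming, and it loses at most a factor two in sparsity for every dictionary. By contrast, the convex relaxations in [8], which certify all supports, are limited to sparsity of order $\sqrt D$.

A complex atom has a circle of dual points, so Theorem 3.1 does not apply to it. Lemma 4.1 gives a substitute when the instance certificate has a margin.

**Theorem 5.2.** *Let $A$ be complex and $p\le1/10$. Let $T'\sim2p$, and let $\sigma$ have independent uniform phases on $T'$ and vanish elsewhere. Suppose that, with probability at least $1-\eta$, some $v$ satisfies $(A^*v)_{T'}=\sigma_{T'}$ and $|(A^*v)_j|\le1/4$ for $j\notin T'$. Then $T\sim p$ is universal with probability at least $1-10\eta$.*

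*Proof.* Let $d(x):=\min_v\|x-A^*v\|_\infty$. Apply Lemma 4.1 with $E_l=\mathbb C$, $W_l$ the unit disc, $\xi=\frac\pi2\sigma$ (so that $R_l=1$), and $\Phi=(d-\pi/10)_+$.

When $v$ exists, the vector $\frac45v$ shows that $d(\sigma)\le1/5$, and so $\Phi(\xi)=0$. In all cases $d(\xi)\le\pi/2$. Hence $\mathbb E\Phi(\xi)\le2\pi\eta/5$. By Markov's inequality, the max–min of $d$ is at least $4/9$ with probability at most
$$
\frac{2\pi\eta/5}{4/9-\pi/10}\le10\eta .
$$

Otherwise, let $h\in\operatorname{null}(A)$ with $\|h\|_1=1$. Choose $x_T$ to match the phases of $h_T$, and extend it so that $\|x_{T^c}\|_\infty\le1/9$ and $d(x)<4/9$. Then
$$
\|h_T\|_1-\tfrac19\|h_{T^c}\|_1\le|\langle x,h\rangle|\le d(x)<\tfrac49 ,
$$
which forces $\|h_T\|_1<1/2$. ∎

### 5.2. Conditions for incoherent dictionaries

Let $\mu:=\max_{i\ne j}|\langle a_i,a_j\rangle|$ be the mutual coherence, and define its averaged versions
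$$
\mu_q:=\max_j\Big(\frac1N\sum_{i\ne j}|\langle a_i,a_j\rangle|^q\Big)^{1/q}\le\mu .
$$

**Corollary 5.3.** *Let $A$ be real or complex, $k\le N/6$ and $0<\eta<1$. If*
$$
480\,k\mu_2^2+15\,\mu\le\frac1{\log(4N/\eta)},
$$
*then, with probability at least $1-\eta$, BP recovers every signal supported on $T\sim k/N$.*

*Proof.* The real case is contained in Theorem 4.2, with $r_l=1$, $\rho=\mu$ and $\nu=k\mu_2^2$. In the complex case, identify $\mathbb C^D$ with $\mathbb R^{2D}$ and use the classes $\{a_l,\mathrm ia_l\}$. There are $2N$ atoms, and $r_l=1/\sqrt2$, $\rho=\sqrt2\mu$ and $\nu=2k\mu_2^2$, so the G-MSC holds. Since $|z|\le\|za_l\|_{(l)}\le\sqrt2|z|$ for $z\in\mathbb C$, inequality (4.3) gives $\|h_T\|_1\le\|h_{T^c}\|_1/\sqrt2$ on $\operatorname{null}(A)$. ∎

Prior results of Tropp [22] and Candès and Plan [5] are related to Corollary 5.3. The hypotheses of [5] are $\mu\lesssim1/\log N$ and $k\lesssim N/(\|A\|_2^2\log N)$, together with random signs. Because $\mu_2^2\le\|A\|_2^2/N$, Corollary 5.3 covers the same range up to absolute constants. It needs neither random signs nor a bound on the spectral norm.

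The same applies to the Lasso. For real $A$ and Gaussian noise of variance $\varsigma^2$, the choice $\lambda=8\varsigma\sqrt{\log N}$ meets the hypothesis of Corollary 4.3 with probability at least $1-2/N$. The squared prediction error is then $O(\varsigma^2(|T|+k)\log N)$. This is the rate of [5, Theorem 1.2], now for all coefficient vectors on $T$ simultaneously.

When fourth moments are controlled, $\log N$ can be reduced to $\log(eN/k)$. The proof is a separate covering argument, given in the appendix.

**Theorem 5.4.** *There is an absolute constant $c_0>0$ with the following property. Let $A$ be real or complex, and suppose that*
$$
1\le k\le c_0N,\qquad \mu_4^2\,k\log(eN/k)\le c_0,\qquad \mu\,k^{1/4}\log N\le c_0 .
$$
*Then, with probability at least $1-1/N$, BP recovers every signal supported on $T\sim k/N$.*

If $\mu=O(D^{-1/2})$ and $\log^4N\le D\le N$, the hypotheses allow $k$ of order $D/\log(eN/D)$. This is the order of the phase transition for instance recovery with Gaussian dictionaries [10]. For spikes and sinusoids, Theorem 5.4 gives recovery of all signals on a random support of size proportional to $D$. It thus removes both the random phases and the logarithm from the result of [6] quoted in the introduction.

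### 5.3. Comparison of BP and OMP

The results above are out of reach of the UDC. By [21], the UDC is equivalent to the Universal Residual Condition for OMP. For linearly independent $A_T$, it is also equivalent to $\|A_T^\dagger a_j\|_1<1$ for all $j\notin T$.

Consider a real dictionary with $|\langle a_i,a_j\rangle|=\mu$ for all $i\ne j$. Let $A_T$ have independent columns and $\|A_T\|_2^2\le2$. For $j\notin T$ and $g=A_T^\top a_j$, we have
$$
\mu\|A_T^\dagger a_j\|_1\ge g^\top(A_T^\top A_T)^{-1}g\ge\tfrac12|T|\mu^2 .
$$
The UDC therefore fails on every such support with $|T|\ge2/\mu$, while Corollary 5.3 reaches order $1/(\mu^2\log N)$. In this range the dual points themselves are not all valid certificates, and one needs the components orthogonal to the subspace that the T-UDC allows.

### 5.4. Conditions for correcting sparse errors

The comparison persists when the $\ell_1$ norm is combined with any convex regularizer. Fix a convex function $f:\mathbb R^N\to\mathbb R$ and a point $x_0$. We say that an error $e$ is *corrected* if $x_0$ is the unique minimizer of $f(x)+\|x_0+e-x\|_1$.

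**Theorem 5.5.** *Let $p\le1/2$ and $T\sim p$. Let $\sigma$ have independent entries equal to $1$, $-1$, $0$ with probabilities $p$, $p$, $1-2p$. Then*
$$
\mathbb P(\text{every }e\text{ supported on }T\text{ is corrected})\ge\mathbb P(\sigma\text{ is corrected}).
$$

*Proof.* Put $t(h)=f(x_0+h)-f(x_0)+\|h\|_1$. For small $h$, moving from $x_0$ to $x_0+h$ changes the objective by
$$
f(x_0+h)-f(x_0)+\sum_{i:\,e_i=0}|h_i|-\sum_i\operatorname{sgn}(e_i)h_i\ =\ t(h)-2\sum_i\big(\operatorname{sgn}(e_i)h_i\big)_+ .
$$
This expression is convex in $h$, and for convex functions uniqueness of a minimizer is a local property. Hence $e$ fails to be corrected exactly when $2\sum_i(\operatorname{sgn}(e_i)h_i)_+\ge t(h)$ for some $h\ne0$. It follows that some $e$ supported on $T$ fails exactly when $2\|h_T\|_1\ge t(h)$ for some $h\ne0$. Now apply Lemma 3.2 with $V=\mathbb R^N\setminus\{0\}$, $x_i(h)=2|h_i|$ and $X_i(h)=2(\sigma_ih_i)_+$. ∎

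Principal component pursuit estimates a low-rank matrix $L_0$ from $M=L_0+E$ by minimizing $\|X\|_*+\lambda\|M-X\|_1$, where $\|\cdot\|_1$ is taken entrywise. An $n\times n$ matrix $L_0=U\Sigma V^\top$ of rank $r$ has *incoherence* $\mu_0$ if the rows of $U$ and $V$ have squared norms at most $\mu_0r/n$, and the entries of $UV^\top$ are at most $\sqrt{\mu_0r}/n$ in absolute value.

We use the following result of Ganesh et al. [13, Theorem 1], which extends [4]. For each $\alpha\in(0,1)$ there are $c_\alpha,\lambda_\alpha>0$ with this property. Suppose that $r<c_\alpha n/(\mu_0\log^2n)$, and that the signs of the entries of $E$ are independent and equal to $1,-1,0$ with probabilities $\alpha/2,\alpha/2,1-\alpha$. Then, for $\lambda=\lambda_\alpha/\sqrt n$, the matrix $L_0$ is the unique minimizer with probability tending to one as $n\to\infty$.

**Corollary 5.6.** *Fix $0<p<1/2$, and let $L_0$ and $\lambda$ be as above with $\alpha=2p$. With probability tending to one over a set of entries $T\sim p$, principal component pursuit recovers $L_0$ from $L_0+E$ for every $E$ supported on $T$.*

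*Proof.* Apply Theorem 5.5 with $f=\|\cdot\|_*/\lambda$ and $x_0=L_0$. ∎

Here the errors may be chosen with full knowledge of $T$ and $L_0$. In [4] their signs are fixed before $T$ is drawn. The deterministic theory [15] allows arbitrary errors, but only on a fraction $O(1/(\mu_0r))$ of each row and column.

No method has the guarantee of Corollary 5.6 for $p\ge1/2$. Indeed, one can then couple $T_0\sim p$ and $T_1\sim p$ so that together they cover all entries. The matrix equal to $-L_0$ on $T_0$ and to $L_0$ elsewhere is both a corruption of $L_0$ on $T_0$ and a corruption of $-L_0$ on $T_1$.

## 6. Conclusions and Future Work

We have shown that, for BP with any real dictionary, instance recovery of a random signal implies universal recovery on a random set of classes, and we have found the optimal loss in density. For sparse signals the loss is a factor of two. Every guarantee for exact recovery by real BP with a uniformly random support and random signs therefore has a counterpart for all signs. For unions of subspaces, the G-MSC gives universal and stable recovery with nearly quadratically more active classes than the worst-case argument.

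Two questions remain open. Our stability result allows noise in the signal but not in the atoms, and an extension to noisy atoms would be useful for clustering. We also do not know whether $\mu_4$ can be replaced by $\mu_2$ in Theorem 5.4. That would give the order $D/\log(eN/D)$ for all sufficiently incoherent tight frames.

## Appendix A. Proofs

### A.1. Proof of Lemma 2.1 (tight conditions)

Minimize first over each $c_l$ with $A_lc_l$ held fixed. This shows that BP recovers $(b_1,\dots,b_L)$ exactly when $0$ is the unique minimizer of the convex function $h\mapsto\sum_l\|b_l+h_l\|_{(l)}$ on the linear space $\mathcal N\cup\{0\}$. Each norm is a maximum of finitely many linear functions, so
$$
\|b_l+h_l\|_{(l)}=\|b_l\|_{(l)}+g_l(h_l)
$$
for all sufficiently small $h_l$. Since $g_l$ is positively homogeneous, (i) follows.

For (ii), note that $g_l=\|\cdot\|_{(l)}$ when $b_l=0$. In general $g_l(h_l)\ge-\|h_l\|_{(l)}$, with equality when $b_l=-h_l$. For fixed $h$, the minimum of $\sum_lg_l(h_l)$ over tuples supported on $I$ is therefore $\sum_{l\notin I}\|h_l\|_{(l)}-\sum_{l\in I}\|h_l\|_{(l)}$. Now apply (i). ∎

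### A.2. Proof of Theorem 5.4 (reducing the logarithm)

We approximate the level sets of null vectors by Maurey's empirical method, in the spirit of [3, 14]. Below, $C$ denotes absolute constants that do not depend on $c_0$, and $c_0$ is sufficiently small. Put $p=k/N$, $\Lambda=\log(eN/k)$ and $H=\mathrm{Id}-A^*A$. We may assume that $\mu>0$. For numbers $y_i\in[0,Y]$, the exponential moment bound gives
$$
\mathbb P\Big(\sum_{i\in T}y_i>2p\sum_iy_i+Yx\Big)\le e^{-x}.
\tag{A.1}
$$

*Approximating sets.* Let $\mathcal Z_1$ consist of the vectors $\sqrt2\,\zeta He_j$, where $e_j$ is a coordinate vector and $\zeta\in\{\pm1,\pm\mathrm i\}$. Let $\mathcal Z_m$ be the set of averages of $m$ elements of $\mathcal Z_1$, with repetitions allowed. Counting multisets gives
$$
\log|\mathcal Z_m|\le\psi(m):=m\log\big(e(1+4N/m)\big).
$$
The function $\psi$ is increasing and subadditive on $(0,\infty)$.

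Let $\gamma_0=\min\{\mu,1/(20k)\}$ and $\gamma_s=2^s\gamma_0$. The index $s\ge0$ ranges over the values with $\gamma_s<\mu$. There are at most $\log_2N$ of them, and if there are any, then $\gamma_s=2^s/(20k)$. Define
$$
m_s=\big\lceil\sqrt{c_0}\,k\,2^{-5s/4}/\Lambda\big\rceil,\qquad J_s(z)=\{i:|z_i|>2\gamma_s/3\}.
$$
By (A.1) and a union bound, the following hold with probability at least $1-(2+\log_2N)/N^2\ge1-1/N$:
$$
|T|\le2k+2\log N,
\tag{A.2}
$$
$$
\sum_{i\in T}|H_{ij}|^4\le2k\mu_4^4+3\mu^4\log N\quad\text{for all }j,
\tag{A.3}
$$
$$
|T\cap J_s(z)|\le2p|J_s(z)|+\psi(m_s)+2\log N\quad\text{for all }s\text{ and }z\in\mathcal Z_{m_s}.
\tag{A.4}
$$
Fix such a $T$, and put $\omega_i=\mathbf 1_{\{i\in T\}}+2p$. By (A.3), the hypotheses, and $\Lambda\le2\log N$,
$$
\sum_i\omega_i|H_{ij}|^4\le4k\mu_4^4+3\mu^4\log N\le\frac{Cc_0^2}{k\Lambda^2}\quad\text{for all }j.
\tag{A.5}
$$

*One level set.* Let $h\in\operatorname{null}(A)$ with $\|h\|_1=1$. Then $h=Hh$. It follows that $\|h\|_\infty\le\mu$, and that $h=\mathbb EZ$ for some random element $Z$ of $\mathcal Z_1$. The average $z$ of $m$ independent copies of $Z$ satisfies
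$$
\mathbb E|z_i-h_i|^4\le3m^{-2}\,\mathbb E|Z_i-h_i|^4\le48m^{-2}\,\mathbb E|Z_i|^4.
$$
By (A.5), for each $s$ there is thus a $z\in\mathcal Z_{m_s}$ with $\sum_i\omega_i|z_i-h_i|^4\le Cc_0^2/(k\Lambda^2m_s^2)$. The set $B_s=\{i:|z_i-h_i|>\gamma_s/3\}$ then satisfies
$$
\gamma_s\sum_{i\in B_s}\omega_i\le\frac{Cc_0^2}{k\Lambda^2m_s^2\gamma_s^3}\le Cc_0\,2^{-s/2}.
\tag{A.6}
$$
Let $G_s=\{i:|h_i|>\gamma_s\}$ and $n_s=|\{i:|h_i|>\gamma_s/3\}|$. We have $G_s\subseteq J_s(z)\cup B_s$ and $|J_s(z)|\le n_s+|B_s|$. Hence (A.4) gives
$$
|T\cap G_s|\le\sum_{i\in B_s}\omega_i+2pn_s+\psi(m_s)+2\log N .
\tag{A.7}
$$

*Summing the levels.* Since $|h_i|\le\gamma_0+\sum_s\gamma_s\mathbf 1_{\{i\in G_s\}}$,
$$
\|h_T\|_1\le\gamma_0|T|+\sum_s\gamma_s|T\cap G_s| .
$$
By (A.2), the first term is at most $1/10+2c_0$. For the terms arising from (A.7), we have $\sum_s\gamma_sn_s\le6\|h\|_1=6$ and $\sum_s\gamma_s\log N\le2\mu\log N\le2c_0$. Moreover, $\psi(\lceil x\rceil)\le\psi(x)+\psi(1)$ yields
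$$
\gamma_s\psi(m_s)\le C\sqrt{c_0}\,2^{-s/4}\big(1+s+\log(1/c_0)\big)+C\gamma_s\log N .
$$
Combining these bounds with (A.6) and $p\le c_0$ gives
$$
\|h_T\|_1\le\tfrac1{10}+C\sqrt{c_0}\log(1/c_0).
$$
For small $c_0$ this is less than $1/2$, so $T$ is universal. ∎
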